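\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,eucal,enumerate,hyperref}

\newcommand{\dg}{\dagger}
\newcommand{\UN}{\mathcal{U}(N)}
\newcommand{\SUN}{\mathcal{SU}(N)}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}_N}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wG}{\widetilde{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Invariant fidelities and a sharp threshold for traps\\ in $\SUN$ quantum control landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a target gate in $\SUN$, the trace fidelity has non-global local maxima exactly when $N\geq5$. We show that this is the case $d=1$ of a sharp threshold. Consider the fidelities that are positive combinations of real parts of characters, involve at most $d$ tensor copies of the gate, and are maximal only at the target. Each of them has at least $\lceil N/(d+1)\rceil-2$ non-global local maxima, and this bound is optimal to within one. Such a fidelity with no non-global local extremum exists if and only if $N\leq 2d+2$. One with a direction of positive curvature at every critical point other than the target exists if and only if $N\leq 2d+1$. The traps persist in the control landscape of every globally controllable system; the statements on absence of traps concern the landscape on the group. They come from a classification of the local extrema of combinations of minuscule characters on compact simple Lie groups.
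\end{abstract}

\section{Introduction}

Rabitz, Hsieh and Rosenthal \cite{RHR} argued that the search for a control field in a controllable quantum system meets no sub-optimal local maximum. Later work has isolated two ways in which this can fail. The map from fields to gates may be singular, a mechanism studied and debated in \cite{FS}, \cite{PT}, \cite{PV}, \cite{RRW}, \cite{Zh}. Or the cost function may have local maxima of its own on the group. The second mechanism does not depend on the Hamiltonians, and it is the subject of this paper.

Let $N\geq2$, let $H_0,\dots,H_m$ be traceless Hermitian $N\times N$ matrices, and consider
\begin{equation}\label{control}
\ii\hbar\,\dot U(t)=\Big(H_0+\sum_{l=1}^m u_l(t)H_l\Big)U(t),\qquad U(0)=U_0\in\SUN .
\end{equation}
The endpoint map $\End_{U_0}:L^2([0,T],\R^m)\to\SUN$ sends a control to $U(T)$. We call \eqref{control} \textbf{globally controllable} if this map is onto. A cost function $\wG:\SUN\to\R$ defines the \textbf{quantum control landscape} $J=\wG\circ\End_{U_0}$. A \textbf{trap} is a local extremum that is not global, and $J$ is $\SUN$-\textbf{trap free} if it has none. Critical points and traps of $\wG$ are called \emph{kinematic}. A critical point that is not a local extremum is a \emph{saddle point}.

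The usual cost is the trace fidelity $\frac1N\re\tr(A^\dg S)$, where $A$ is the target gate. On $\UN$ it has no traps, see \cite{DHR} and \cite{Fr}. De Fouquieres and Schirmer \cite{FS} found that traps appear on $\SUN$. Birtea, Ca\c su and Com\u anescu \cite[Theorems 3.2 and 3.3]{BCC} determined all critical points for $A\in\SUN$, and proved that kinematic traps exist if and only if $N\geq5$. The same local extrema occur as metastable vacua of chiral Lagrangians, see \cite{Sm}. Traps for characters of higher representations of $\mathcal{SU}(2)$ and $\mathcal{SU}(3)$ were exhibited in \cite{WHR}.

The traps of the trace fidelity differ from the target by a global phase. They disappear if the cost is made blind to this phase \cite{FS}, but then the cost no longer singles out $A$. We ask what it takes to remove them while keeping $A$ as the only optimum. The trace fidelity comes from the least squares problem for $\|A-S\|_F$, so we consider all least squares problems of the same kind. For $A\in\SUN$, an \textbf{invariant fidelity} is a function
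\begin{equation}\label{fid}
\wG(S)=F(A^\dg S),\qquad F=\sum_\pi w_\pi\re\chi_\pi,\qquad w_\pi>0 .
\end{equation}
The sum runs over finitely many irreducible unitary representations $\pi$ of $\SUN$, with characters $\chi_\pi$. We have
$$\sum_\pi w_\pi\|\pi(A)-\pi(S)\|_F^2=2\wG(A)-2\wG(S),$$
so $A$ is a global maximum. Put $\omega=e^{2\pi\ii/N}$. We say that $\wG$
\begin{itemize}
\item is \textbf{faithful} if $A$ is its only global maximum;
\item has \textbf{degree} at most $d$ if every $\pi$ in \eqref{fid} occurs in $(\C^N)^{\otimes j}$ for some $j\leq d$;
\item has \textbf{charge} at most $d$ if, for every $\pi$ in \eqref{fid}, the matrix $\omega\I$ acts by $\omega^{q_\pi}$ for some integer $q_\pi$ with $|q_\pi|\leq d$.
\end{itemize}
Degree at most $d$ implies charge at most $d$. The second class is much larger. For example, $|\tr(A^\dg S)|^{2n}\re\tr(A^\dg S)$ has charge at most one for every $n\geq0$. Up to scale and an additive constant, the trace fidelity is the only faithful invariant fidelity of degree at most one.

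We will prove that every faithful invariant fidelity of charge at most $d$ has at least $\lceil N/(d+1)\rceil-2$ non-global local maxima, and that this is optimal to within one (Theorem \ref{count}). Traps are therefore unavoidable for $N\geq2d+3$. For $N\leq2d+2$ we construct a faithful invariant fidelity of degree at most $d$ with no kinematic trap. For $N\leq 2d+1$ we construct one whose gradient flow on $\SUN$ reaches the target from almost every initial point. These results are collected in Theorem \ref{main}, whose first two parts reduce for $d=1$ to the threshold of \cite{BCC}. Our statements on absence of traps are kinematic, as is the one in \cite{BCC}. The positivity of the weights in \eqref{fid} cannot simply be dropped, see Proposition \ref{signed}.

The constructions use Theorem \ref{minuscule}, which extends the classification of local extrema in \cite{BCC} to combinations of minuscule characters on all compact simple groups. Its proof adapts the classical device of moving two variables at a time in a symmetric multi-affine function, as in Hoeffding \cite{Ho}. The counting bound is a discrete version of Babenko's theorem \cite{Ba} on the set where a trigonometric polynomial of mean zero is nonnegative, and the polynomial \eqref{extremal} below is the known extremal one for that problem.

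\section{Optimization of class functions on compact simple groups}

In this section $\K$ is a compact connected Lie group with simple Lie algebra $\mathfrak k$, equipped with an invariant Euclidean norm. For $\K=\SUN$ we take $|X|^2=\tr(X^\dg X)$. We consider finite sums
\begin{equation}\label{class}
F=\re\sum_\pi c_\pi\chi_\pi,\qquad c_\pi\in\C ,
\end{equation}
over irreducible unitary representations of $\K$.

\subsection{The Hessian at the central elements}

Since $\mathfrak k$ is simple, $\tr d\pi(X)=0$ for $X\in\mathfrak k$, and any invariant quadratic form on $\mathfrak k$ is a multiple of $|X|^2$. Hence $\tr d\pi(X)^2=-\kappa_\pi|X|^2$, where $\kappa_\pi>0$ unless $\pi$ is trivial. By Schur's lemma, a central element $z$ acts in $\pi$ by a scalar $\omega_\pi(z)$. Expanding $\chi_\pi(z\exp X)=\omega_\pi(z)\tr\exp d\pi(X)$, we obtain the following.

\begin{lem}\label{hess}
Every central element $z$ is a critical point of $F$, and
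$$F(z\exp X)=F(z)-\tfrac12P(z)|X|^2+O(|X|^3),\qquad P(z)=\re\sum_\pi c_\pi\kappa_\pi\omega_\pi(z).$$
In particular, $z$ is a strict local maximum if $P(z)>0$ and a strict local minimum if $P(z)<0$.
\end{lem}

We will need these constants for the exterior powers $\Lambda^j\C^N$, $1\leq j\leq N-1$. The character $e_j(U)$ of $\Lambda^j\C^N$ is the $j$-th elementary symmetric function of the eigenvalues of $U$. If $x_1+\dots+x_N=0$, then
$$\sum_{|I|=j}\Big(\sum_{l\in I}x_l\Big)^2=\left[\binom{N-1}{j-1}-\binom{N-2}{j-2}\right]\sum_lx_l^2 .$$
Consequently,
\begin{equation}\label{kappa}
\kappa_{\Lambda^j}=\binom{N-2}{j-1}=:\kappa_j .
\end{equation}

\subsection{Local extrema for minuscule characters}

Fix a maximal torus $\mathcal T\subset\K$ and write its elements as $t=\exp(\ii Y)$, so that weights and roots are real linear forms in $Y$. For a root $\alpha$, let $Y_\alpha$ be its coroot, and put $t^\alpha=e^{\ii\alpha(Y)}$. The element $t$ is central if and only if $t^\alpha=1$ for all roots $\alpha$.

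An irreducible representation is \emph{minuscule} if $\mu(Y_\alpha)\in\{-1,0,1\}$ for all its weights $\mu$ and all roots $\alpha$. The nontrivial examples are (see \cite[Chapter VIII, \S7]{Bo}): the exterior powers of $\C^N$ for $\SUN$; the defining representations of the symplectic and even orthogonal groups; the spin and half-spin representations; and those of dimension $27$ for $E_6$ and $56$ for $E_7$.

\begin{thm}\label{minuscule}
Suppose that all representations in \eqref{class} are minuscule and that $F$ is not constant. Then the local maxima of $F$ are exactly the central elements with $P(z)>0$, and its local minima are exactly the central elements with $P(z)<0$. All other critical points are saddle points.
\end{thm}

\begin{proof}
We may replace $F$ by $-F$, and every element of $\K$ is conjugate to an element of $\mathcal T$. By Lemma \ref{hess}, it is thus enough to show that every local maximum $t$ of $F|_{\mathcal T}$ is central and satisfies $P(t)\neq0$.

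\medskip
{\bf I.} For $t=\exp(\ii Y)$ and a root $\alpha$, put $\varphi(s)=F(t\exp(\ii sY_\alpha))$ and $\delta=\alpha(Y)/2$. The representations are minuscule, so $\varphi$ is a linear combination of $1$, $\cos s$ and $\sin s$. The Weyl reflection in $\alpha$ sends $Y+sY_\alpha$ to $Y-(2\delta+s)Y_\alpha$, so $\varphi(s)=\varphi(-2\delta-s)$. It follows that
\begin{equation}\label{circle}
\varphi(s)=a+b\cos(s+\delta),\qquad a,b\in\R .
\end{equation}
If $t^\alpha=e^{2\ii\delta}\neq1$, then $\sin\delta\neq0$, and $\varphi'(0)=0$ forces $b=0$. We conclude:
\begin{quote}
$(*)$ If $t$ is a local maximum of $F|_{\mathcal T}$ and $t^\alpha\neq1$, then for all small $s$ the point $t\exp(\ii sY_\alpha)$ is a local maximum of $F|_{\mathcal T}$ with the same value.
\end{quote}

{\bf II.} Suppose that $F|_{\mathcal T}$ has a non-central local maximum. Choose one, $t$, for which the nonempty set $R(t)=\{\alpha\,|\,t^\alpha\neq1\}$ has the largest cardinality. Let $\alpha\in R(t)$ and $t'=t\exp(\ii sY_\alpha)$, with $s\neq0$ small. By $(*)$, $t'$ is a local maximum. The set $R(t')$ contains $R(t)$ and every root $\beta$ with $\beta(Y_\alpha)\neq0$. By the choice of $t$, all these $\beta$ already belong to $R(t)$. Hence $R(t)$ is orthogonal to its complement in the root system. The root system is irreducible, so $R(t)$ contains all roots.

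Take an open neighborhood $O$ of $t$ in $\mathcal T$ on which $F\leq F(t)$ and on which no root takes the value $1$. Every point of $O$ with the value $F(t)$ is a local maximum. By step I, $F$ is constant on every coroot circle through such a point. We apply this successively to the simple roots $\alpha_1,\dots,\alpha_n$ and find
$$F\big(t\exp(\ii s_1Y_{\alpha_1}+\dots+\ii s_nY_{\alpha_n})\big)=F(t)$$
for all small $s_1,\dots,s_n$. So $F$ is constant on an open subset of $\mathcal T$. Being analytic, it is constant on $\mathcal T$, and hence on $\K$. This is a contradiction.

\medskip
{\bf III.} Let $t$ be a central local maximum with $P(t)=0$, and let $\alpha$ be any root. In \eqref{circle} we have $\cos\delta=\pm1$, and $\varphi''(0)=0$ by Lemma \ref{hess}. Hence $b=0$. The points $t\exp(\ii sY_\alpha)$, with $s\neq0$ small, are then non-central local maxima, which step II excludes.
\end{proof}

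\begin{cor}\label{single}
Let $\pi$ be a nontrivial minuscule representation of $\K$ and let $A\in\K$. The function $S\mapsto\re\tr(\pi(A)^\dg\pi(S))$ has a trap if and only if $\pi$ is an exterior power $\Lambda^j\C^N$ of the defining representation of $\mathfrak k=\mathfrak{su}(N)$, with $N/\gcd(N,j)\geq5$.
\end{cor}

\begin{proof}
The scalars $\omega_\pi(z)$ form the group of $n$-th roots of unity, for some $n$. By Theorem \ref{minuscule}, the values at the local maxima are the positive numbers among $\dim\pi\cdot\cos(2\pi k/n)$, and the values at the local minima are the negative ones. For $n\leq4$ there is at most one value of each sign. For $n\geq5$ there are at least two positive values. If $\mathfrak k$ is not of the form $\mathfrak{su}(N)$, the center has at most four elements. For $\Lambda^j\C^N$ we have $n=N/\gcd(N,j)$.
\end{proof}

On $\SUN$ we can prescribe the function $P$. To a trigonometric polynomial $p$ of mean zero and degree less than $N$ we associate a function $F_p$ on $\UN$:
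\begin{equation}\label{Fp}
p(\theta)=\re\sum_{j=1}^{N-1}c_je^{\ii j\theta},\qquad
F_p(U)=\re\sum_{j=1}^{N-1}\frac{c_j}{\kappa_j}\,e_j(U).
\end{equation}

\begin{cor}\label{design}
Let $A\in\UN$, and suppose that $p$ does not vanish at all the angles $\theta$ for which $e^{\ii\theta}A\in\SUN$. Then the local maxima of $S\mapsto F_p(A^\dg S)$ on $\SUN$ are exactly the points $e^{\ii\theta}A\in\SUN$ with $p(\theta)>0$. Its local minima are exactly those with $p(\theta)<0$.
\end{cor}

\begin{proof}
Choose $\eta$ with $e^{\ii\eta}A\in\SUN$ and write $S=e^{\ii\eta}AU$, where $U\in\SUN$. The cost becomes $\re\sum_jc_je^{\ii j\eta}e_j(U)/\kappa_j$. By \eqref{kappa}, it has $P(\omega^k\I)=p(\eta+2\pi k/N)$. In particular it is not constant, and Theorem \ref{minuscule} applies.
\end{proof}

For $p(\theta)=\cos\theta$ and $A\in\SUN$ this is the list of local extrema of the trace fidelity obtained in \cite{BCC}.

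\section{The invariant fidelity problem on $\SUN$}

From now on $A\in\SUN$ and $\theta_k=2\pi k/N$. Left multiplication by $A$ is an isometry of $\SUN$, so we may study $F$ in place of $\wG$. If the defining representation occurs in \eqref{fid}, then $\wG$ is faithful, because $\re\tr U=N$ only for $U=\I$.

\subsection{The number of kinematic traps}

Let $\wG$ be a faithful invariant fidelity of charge at most $d$. The function $P$ of Lemma \ref{hess} is given by
\begin{equation}\label{curv}
P(\omega^k\I)=p(\theta_k),\qquad p(\theta)=\sum_\pi w_\pi\kappa_\pi\cos(q_\pi\theta).
\end{equation}
The trigonometric polynomial $p$ is even, has degree at most $d$, and has nonnegative mean. Some nontrivial representation occurs in $F$, so $p(0)>0$. Each $k\not\equiv0\pmod N$ with $p(\theta_k)>0$ gives a local maximum $\omega^kA$, and faithfulness makes it non-global. Thus counting these traps is a question about the signs of $p$.

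\begin{thm}\label{count}
Let $N\geq2$, $d\geq1$, and $r=\lceil N/(d+1)\rceil$.
\begin{enumerate}[(i)]
\item Every faithful invariant fidelity of charge at most $d$ has at least $r-2$ non-global local maxima with negative definite Hessian. If $N$ is odd, it has at least $2\lceil r/2\rceil-2$ of them.
\item There is a faithful invariant fidelity of degree at most $d$ with exactly $2\lceil r/2\rceil-2$ non-global local maxima.
\end{enumerate}
\end{thm}

\begin{proof}
$(i)$ Let $s$ be the number of residues $k$ modulo $N$ with $p(\theta_k)>0$. Lemma \ref{signs} in the Appendix gives $N\leq(s+1)(d+1)$, that is, $s\geq r-1$. The residue $k=0$ corresponds to $A$, and the other $s-1$ residues give the required maxima. Since $p$ is even, these other residues are permuted by $k\mapsto-k$. For odd $N$ this involution fixes none of them, so $s-1$ is even. Hence $s-1\geq2\lceil r/2\rceil-2$.

$(ii)$ For $d\geq N-1$ we have $r=1$, so we may assume $d\leq N-1$. Put $a=\pi/(d+1)$ and
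\begin{equation}\label{extremal}
p(\theta)=\sum_{j=1}^d\sin(ja)\cos(j\theta).
\end{equation}
All coefficients are positive, so $F_p$ defines a faithful invariant fidelity of degree at most $d$. From $\sin((j-1)a)+\sin((j+1)a)=2\cos a\sin(ja)$ we get
$$2(\cos\theta-\cos a)\,p(\theta)=\sin a\,\big(1+\cos((d+1)\theta)\big).$$
Therefore, on $[-\pi,\pi]$, we have $p(\theta)>0$ if and only if $|\theta|<a$. By Corollary \ref{design}, the local maxima are the points $\omega^kA$ with $|k|<N/(2d+2)$. Their number is $2\lceil N/(2d+2)\rceil-1=2\lceil r/2\rceil-1$, and only $A$ is global.
\end{proof}

The least possible number of non-global local maxima is thus exactly $2\lceil r/2\rceil-2$ when $N$ is odd or $r$ is even. In the remaining case it is $r-2$ or $r-1$, and we do not decide between the two.

The bound $r-2$ uses only that $p(0)>0$ and that $p$ has nonnegative mean. So it also holds for $F=\re f$, where $f$ is any conjugation invariant complex polynomial of degree at most $d$ in the entries of $U$, provided that $\I$ is the only global maximum of $F$ and is nondegenerate. In that case the corresponding $p$ has mean zero, whatever the coefficients of $f$.

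\subsection{Fidelities without kinematic traps}

For $N\leq2d+2$, the fidelity in Theorem \ref{count}$(ii)$ has only one local maximum, but it may have non-global local minima. Another choice of $p$ removes these as well.

\begin{prop}\label{twosided}
Let $N\geq3$ and
$$p(\theta)=\sum_{1\leq j<N/2}\Big(1-\cos\frac{4\pi j}{N}\Big)\cos(j\theta).$$
Then $F_p(A^\dg S)$ is a faithful invariant fidelity of degree at most $\lceil N/2\rceil-1$. Its only local maximum is $A$. Its only local minima are $\omega^{\pm2}A$, and they are global.
\end{prop}

\begin{proof}
The coefficients of $p$ are positive. The number $1-\cos(4\pi j/N)$ is unchanged by $j\mapsto N-j$ and vanishes for $j=0$ and $j=N/2$. Hence
$$2p(\theta_k)=\sum_{j=0}^{N-1}\Big(1-\cos\frac{4\pi j}{N}\Big)\omega^{jk}
=N\Big(\delta_{k,0}-\tfrac12\delta_{k,2}-\tfrac12\delta_{k,-2}\Big),$$
with indices read modulo $N$. Corollary \ref{design} gives the local extrema. Since $F_p(U^\dg)=F_p(U)$, the local minima have the same value. A global minimum exists by compactness, so they are global.
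\end{proof}

For $N\geq5$ some saddle points of this fidelity have zero Hessian. To obtain a convergence statement we use instead
\begin{equation}\label{star}
F_*(U)=\sum_{j=1}^{N-1}\binom{N-2}{j-1}^{-1}e_j(U).
\end{equation}
On $\SUN$ we have $\overline{e_j}=e_{N-j}$, and also $\kappa_j=\kappa_{N-j}$. So $F_*$ is real there, and it defines a faithful invariant fidelity of degree at most $\lfloor N/2\rfloor$. For example, when $N=5$,
$$F_*(U)=2\re\Big(\tr U+\tfrac16\big((\tr U)^2-\tr U^2\big)\Big).$$
In every dimension, $F_*(U)$ can be read off from the characteristic polynomial of $U$.

\begin{prop}\label{strict}
At every critical point $U\neq\I$ of $F_*$ on $\SUN$, the Hessian has an eigenvalue at least $1$. The ascending gradient flow of $F_*$ converges to $\I$ from Haar almost every initial point.
\end{prop}

\begin{proof}
We may assume $U=\diag(z_1,\dots,z_N)$. For $a\neq b$, consider the geodesic on which $z_a$ and $z_b$ are replaced by $z_ae^{\ii s}$ and $z_be^{-\ii s}$. The product of these two entries stays fixed. Hence along this geodesic
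\begin{equation}\label{pair}
F_*=\text{const}+(z_ae^{\ii s}+z_be^{-\ii s})\,C_{ab},\qquad
C_{ab}=\sum_{n=0}^{N-2}\binom{N-2}{n}^{-1}e_n\big((z_l)_{l\neq a,b}\big).
\end{equation}
The Beta integral $\binom{N-2}{n}^{-1}=(N-1)\int_0^1x^n(1-x)^{N-2-n}dx$ gives
$$C_{ab}=(N-1)\int_0^1\prod_{l\neq a,b}(1-x+xz_l)\,dx .$$
We integrate the derivative of $\prod_{l\neq a}(1-x+xz_l)$ over $[0,1]$. Since $\prod_{l\neq a}z_l=\bar z_a$, we obtain
\begin{equation}\label{identity}
\sum_{b\neq a}(z_b-1)\,C_{ab}=(N-1)(\bar z_a-1).
\end{equation}

Now let $U\neq\I$ be critical, and choose an eigenvalue $z_a\neq1$, of multiplicity $\nu$. By \eqref{pair}, $C_{ab}=0$ whenever $z_b\neq z_a$. The right side of \eqref{identity} is not zero, so $\nu\geq2$. The numbers $C_{ab}$ with $b\neq a$ and $z_b=z_a$ have a common value $C$. Since $\bar z_a-1=-\bar z_a(z_a-1)$, equation \eqref{identity} yields
$$z_aC=-\frac{N-1}{\nu-1}.$$
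For such an index $b$, the second derivative of \eqref{pair} at $s=0$ is $-2z_aC\geq2$. The geodesic has squared speed $2$, which proves the first assertion.

For the second we use two standard results. Every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges to a critical point \cite{Lo}. For a diffeomorphism of a manifold, the points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus greater than $1$ form a null set \cite{Lee}. We apply the latter to the time-one map of the flow, whose differential at a critical point is the exponential of the Hessian.
\end{proof}

\subsection{Consequences for the control landscape}

We now return to the system \eqref{control} and gather the preceding results.

\begin{thm}\label{main}
Let $N\geq2$, $d\geq1$ and $A\in\SUN$.
\begin{enumerate}[(i)]
\item Let $N\geq2d+3$ and let \eqref{control} be globally controllable. For every faithful invariant fidelity $\wG$ of charge at most $d$, the landscape $J$ is \textbf{not} $\SUN$-trap free. There are at least $\lceil N/(d+1)\rceil-2\geq1$ gates such that every control producing one of them is a non-global local maximum of $J$.
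\item If $N\leq2d+2$, there is a faithful invariant fidelity of degree at most $d$ with no kinematic trap.
\item If $N\leq2d+1$, there is a faithful invariant fidelity of degree at most $d$ whose Hessian has a positive eigenvalue at every critical point other than $A$. Its ascending gradient flow on $\SUN$ converges to $A$ from almost every initial point.
\item If $N\geq2d+2$, every faithful invariant fidelity of charge at most $d$ has a critical point other than $A$ with negative semidefinite Hessian.
\end{enumerate}
\end{thm}

\begin{proof}
$(i)$ Let $S$ be one of the local maxima in Theorem \ref{count}$(i)$. The endpoint map is continuous, so every control in $\End_{U_0}^{-1}(S)$ is a local maximum of $J$. By global controllability this set is not empty, and $J$ also attains the larger value $\wG(A)$.

$(ii)$ For $N\geq3$ use Proposition \ref{twosided}, since $\lceil N/2\rceil-1\leq d$. For $N=2$ use Corollary \ref{single}.

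$(iii)$ Use Proposition \ref{strict}, since $\lfloor N/2\rfloor\leq d$.

$(iv)$ Take $p$ as in \eqref{curv}. If $p(\theta_k)>0$ for some $k\not\equiv0$, then $\omega^kA$ has the required property. Otherwise, Lemma \ref{signs} with $s=1$ gives $N=2d+2$ and $p(\theta_1)=0$. The Hessian at the critical point $\omega A$ is then zero.
\end{proof}

The endpoint map is locally open at every control where its differential is onto. So, for the fidelity in $(ii)$, a trap of $J$ can occur only at a singular control. We make no claim about such controls.

Theorem \ref{main} also shows that passing to a larger Hilbert space removes the traps only if that space is exponentially large.

\begin{cor}\label{dimension}
Let $N\geq5$, $A\in\SUN$, and let $\Pi$ be a faithful unitary representation of $\SUN$, not necessarily irreducible, with
$$\dim\Pi<\binom{N}{\lceil N/2\rceil-1}.$$
Then the trace fidelity $\re\tr(\Pi(A)^\dg\Pi(S))$ has a non-global local maximum on $\SUN$. This remains true when the irreducible constituents of $\Pi$ are given arbitrary positive weights. On the other hand, there is a faithful representation of dimension less than $2^{N-1}$ for which suitable positive weights leave no kinematic trap.
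\end{cor}

\begin{proof}
Let $\pi$ be a constituent of $\Pi$, and choose $q_\pi$ with $|q_\pi|\leq N/2$. Its highest weight is a partition with at most $N$ parts, of size $nN+q$, where $0\leq q<N$ and $q\equiv q_\pi\pmod N$. This partition dominates the one with $q$ parts equal to $n+1$ and $N-q$ parts equal to $n$. The latter is therefore a weight of $\pi$, and so are its $\binom Nq$ permutations. Hence $\dim\pi\geq\binom{N}{|q_\pi|}$.

The hypothesis now gives $|q_\pi|\leq d:=\lceil N/2\rceil-2$ for every constituent. We have $d\geq1$ and $N\geq2d+3$, so Theorem \ref{count}$(i)$ applies. The last assertion is Proposition \ref{twosided}, which uses the representation $\bigoplus_{1\leq j<N/2}\Lambda^j\C^N$.
\end{proof}

\appendix
\section{Appendix}

\begin{lem}\label{signs}
Let $p$ be a real trigonometric polynomial of degree at most $d$, with nonnegative mean and with $p(0)>0$. Let $s$ be the number of residues $k$ modulo $N$ with $p(\theta_k)>0$, where $\theta_k=2\pi k/N$. Then $N\leq(s+1)(d+1)$. If $s=1$ and $N=2d+2$, then $p(\theta_k)=0$ for all odd $k$.
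\end{lem}

\begin{proof}
Suppose that $N\geq(s+1)(d+1)$. Let $E$ be the set of the $s$ residues, and put
$$W(\theta)=\prod_{k\in E}\Big(1-\cos\big((d+1)(\theta-\theta_k)\big)\Big)\geq0 .$$
The product $pW$ has degree at most $s(d+1)+d<N$. Its average over the points $\theta_l$ therefore equals its mean over the circle. All frequencies of $W$ are multiples of $d+1$, so this mean is the product of the means of $p$ and $W$. Hence
$$\sum_{l=0}^{N-1}p(\theta_l)W(\theta_l)\geq0 .$$
For $l\in E$ we have $W(\theta_l)=0$, and for $l\notin E$ we have $p(\theta_l)\leq0$. So every term vanishes, and $p(\theta_l)=0$ whenever $W(\theta_l)\neq0$. If $s=1$ and $N=2d+2$, then $W(\theta_l)=1-(-1)^l$, which proves the last assertion.

Suppose now that $N>(s+1)(d+1)$, and let $g=\gcd(N,d+1)$. Both sides of this inequality are multiples of $g$, so $N\geq(s+1)(d+1)+g$. Each factor of $W$ vanishes at exactly $g$ of the points $\theta_l$. The number of zeros of $p$ in a period is thus at least
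$$N-sg\geq(s+1)(d+1)-(s-1)g\geq2d+2,$$
where we used $s\geq1$ and $g\leq d+1$. A nonzero trigonometric polynomial of degree at most $d$ has at most $2d$ zeros in a period. This contradicts $p(0)>0$.
\end{proof}

Finally, we show that Theorem \ref{count}$(i)$ fails if negative weights are allowed in \eqref{fid}. The function
$$-|N-\tr U|^2=2N\re\tr U-|\tr U|^2-N^2$$
involves only the trivial, defining and adjoint representations, so its charge is at most one. The adjoint character has a negative coefficient.

\begin{prop}\label{signed}
For every $N\geq2$, the only local minimum of $h(U)=|N-\tr U|^2$ on $\SUN$ is $\I$.
\end{prop}

\begin{proof}
Let $U=\diag(z_1,\dots,z_N)\neq\I$ be a critical point. Put $w=N-\tr U\neq0$ and $c=\bar w/|w|$. The derivative of $h$ along $\diag(z_le^{\ii sx_l})$ at $s=0$ is $2|w|\sum_lx_l\im(cz_l)$. It vanishes whenever $\sum_lx_l=0$, so $\im(cz_l)$ does not depend on $l$. Since $cw$ is real, the common value is $\im c$. Hence $cz_l\in\{c,-\bar c\}$, and $U$ has only one eigenvalue $\zeta$ different from $1$.

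Let $\nu$ be the multiplicity of $\zeta$. The condition $\det U=1$ forces $\nu\geq2$, and $w=\nu(1-\zeta)$. Replace two copies of $\zeta$ by $\zeta e^{\pm\ii s}$. Then $h$ becomes $|w+2\zeta(1-\cos s)|^2$, whose second derivative at $s=0$ is
$$4\re(\bar w\zeta)=4\nu(\re\zeta-1)<0 .$$
So $U$ is not a local minimum.
\end{proof}

\end{document}
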